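\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,dsfont}
\newcommand{\col}{\mbox{col}}
\newcommand{\diag}{\mbox{diag}}
\newcommand{\R}{\mathds{R}}
\newcommand{\BB}{\mathds{B}}
\newcommand{\XX}{\mathds{X}}
\newcommand{\tp}{^{\!\top}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newenvironment{proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{The Price of an Unknown Control Direction: Optimal $L_2$ Gain under State Feedback and Optimal Actuator Margin in Output Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much disturbance attenuation a continuous-time system loses when its control direction is unknown. The control matrix lies in a known compact set of invertible matrices, the disturbance can enter wherever the input does, and the cost penalizes the state and the delivered input. For stabilizable and detectable single-input linear plants with unknown sign and noise-free state feedback, the optimal $L_2$ gain over all deterministic causal controllers is $\min\{\gamma_O,\max\{\gamma_K,\gamma_M\}\}$. Here $\gamma_O$ is the open-loop gain, $\gamma_K$ is the optimal gain for a known direction, and $\gamma_M$ is an explicit level below which the disturbance can afford to cancel the input. Consequently, the unknown sign costs nothing if the plant is not open-loop stable, and at most a factor $\sqrt2$ otherwise. With several inputs, the same formula gives the worst case over all sets of control matrices.
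The upper bound comes from an explicit dithered adaptive controller. Above $\gamma_M$ it recovers the dissipation inequality of a strict known-direction $H_\infty$ design, also for plants with Lipschitz nonlinear drift and for control matrices that vary at a bounded rate and jump with a dwell time.
Finally, we consider minimum-phase nonlinear plants of relative degree one with an uncertain exosystem, a polynomial steady-state input and a constant unknown control matrix. An error-feedback regulator achieves semiglobal exact regulation under multiplicative actuator perturbations up to any prescribed norm below one. This bound cannot be raised to one even when the direction is known.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Output regulation asks for a feedback that tracks references and rejects disturbances generated by an exosystem, despite uncertainty in the plant \citep{IB90,Huang04}. Most regulators rely on the sign of the control coefficient, known as the control direction. If it is unknown, the controller must discover it by acting on the plant, and a disturbance can counterfeit the response. \citet{WGD23} replaced Nussbaum gains by extremum seeking in this problem, in order to avoid their large transients. Their work raises a quantitative question: how much performance \emph{must} be lost when the direction is unknown?

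The regulation problem considered here is a multivariable version of theirs, with the actuator made explicit:
\begin{subequations}\label{plant}
\begin{align}
\dot z&=F(w)z+G(y,v,w)y+D_1(v,w),\\
\dot y&=H(w)z+K(y,v,w)y+a+D_2(v,w),\\
e&=y-q(v,w),\qquad \dot v=S(\sigma)v .
\end{align}
\end{subequations}
All functions are smooth, $w$ and $\sigma$ are uncertain parameters, $v$ is the exogenous signal, and only the error $e\in\R^m$ is measured. The signal $a\in\R^m$ is the delivered input. An ideal actuator gives $a=Bu$, where $u$ is the command and $B$ is an unknown element of a known compact set $\BB$ of invertible $m\times m$ matrices.

The effect of not knowing $B$ is isolated by the state-feedback problem
\begin{align}\label{sf}
\dot x=f(x)+EBu+Dd,\qquad p=\col(h(x),Bu),
\end{align}
where $x\in\R^n$ is measured, $d$ is a disturbance, $p$ is the performance output, and $f,h,E,D$ are known. If $B$ is known, this is the standard $H_\infty$ problem, and its optimal gain does not depend on $B$. If $B=\pm1$, the penalty on $Bu$ is the usual penalty on $u$. The paper addresses the following problem.

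\emph{Given $\BB$, find the least $L_2$ gain from $d$ to $p$ that one controller can guarantee for \eqref{sf}, and the largest multiplicative actuator perturbation under which one regulator can achieve $e(t)\to0$ for \eqref{plant}, for all $B\in\BB$.}

The classical tool for unknown directions is the gain of \citet{Nuss83}; see \citet{LH08} for regulation and \citet{Chen19} for time-varying coefficients. It yields convergence, but such designs can have zero robustness margin \citep{GS97}. \citet{French08} obtained gap-metric robustness for adaptive controllers in terms of nonlinear gain functions. Extremum seeking gives semiglobal practical stability \citep{SK13}, regulation \citep{WGD23} and tracking \citep{WTP26}. With a vanishing dither it can give exponential stability \citep{SD17,WGE24}. The dither amplitude in these schemes grows with the frequency, so they do not address performance with a penalty on the input. \citet{Miller06} recovers near-optimal quadratic cost for a compact set of plants by periodic probing. That result concerns the response to initial conditions rather than the optimal disturbance gain.

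The closest line of work is minimax adaptive control. In continuous time, \citet{DB94} and \citet{YSD97} formulated it as a differential game and used worst-case parameter estimates. In discrete time, \citet{Vinn04} and \citet{Rantzer21} gave bounds on the gain achievable with an unknown sign. \citet{Rantzer25} solved the game explicitly for a fully actuated plant without input penalty. To our knowledge, the optimal gain for continuous-time plants of arbitrary order with an input penalty has not been determined.

We assume that the disturbance can enter wherever the input does, and we compute a masking level $\gamma_M$ from $E$ and $D$. Theorem~\ref{thm1} shows that, above $\gamma_M$, a strict known-direction $H_\infty$ design with Lipschitz data can be reproduced without knowing $B$. The gain is the same, and the storage function is almost the same. Theorem~\ref{thm2} proves a matching lower bound for linear plants. It gives the optimal gain for one input with unknown sign, and the worst case over $\BB$ for several inputs. For one input, the loss is zero if the plant is not open-loop stable, and at most a factor $\sqrt2$ otherwise. Theorem~\ref{thm3} returns to \eqref{plant}, under minimum-phase and polynomial steady-state assumptions and with $B$ constant. It gives semiglobal exact regulation with any actuator margin below one, which is the disk margin familiar from known-direction design \citep{SJK97}.

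The estimator climbs the running cost of the game instead of minimizing a prediction error. This follows the spirit of the worst-case estimates above, of approachability \citep{Blackwell56} and of online gradient methods \citep{Zink03}. The new observation is that, above $\gamma_M$, this cost is strictly concave in the delivered input. The concavity pays for the dither that is needed when the estimate is nearly singular.

Section~\ref{sec2} collects the assumptions and two lemmas. Section~\ref{sec3} contains the main results. Section~\ref{sec4} gives examples, and Section~\ref{sec5} concludes.

\textbf{Notation:} $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, which for matrices are those of Frobenius. For a signal $s$, $\|s\|_t^2=\int_0^t\|s(\tau)\|^2d\tau$. Disturbances are locally square integrable. $D^+$ is the pseudoinverse, and $\sigma_{\min}$ is the least singular value. We write $b=\min_{B\in\BB}\sigma_{\min}(B)>0$ and $\bar b=\max_{B\in\BB}\|B\|$.

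\section{Preliminaries}\label{sec2}

\subsection{Standard Assumptions}
The first three assumptions concern \eqref{sf}.

\begin{ass}\label{ass1}
$E$ has full column rank, and its range is contained in the range of $D$.
\end{ass}
Let $M=D^+E$, so that $E=DM$. Then $Ma$ is the smallest disturbance with the same effect as the input $a$. We define the \emph{masking level}
\[
\gamma_M=1/\sigma_{\min}(M).
\]

\begin{ass}\label{ass2}
There are $\gamma>0$, a closed convex neighborhood $\XX$ of the origin (possibly $\R^n$) and a $C^1$ function $V$ with the following properties. The maps $f$, $h$ and $\nabla V$ are Lipschitz on $\XX$. These maps and $V$ vanish at the origin. For some $c_V,q_0>0$ and all $x\in\XX$, $V(x)\ge c_V\|x\|^2$ and
\begin{align}\label{hji}
\nabla V\tp f+\|h\|^2-\frac14\|E\tp\nabla V\|^2+\frac1{4\gamma^2}\|D\tp\nabla V\|^2\le-q_0\|x\|^2 .
\end{align}
\end{ass}
This is the strict Hamilton--Jacobi inequality of known-direction $H_\infty$ control \citep{vdS92}. The associated feedback is $Bu=k(x)$, where $k(x)=-\frac12E\tp\nabla V(x)$.

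\begin{ass}\label{ass3}
$B(t)\in\BB$ for all $t$. For known $T_d>0$ and $\nu\ge0$, the jump times of $B$ are at least $T_d$ apart, and $B$ is $\nu$-Lipschitz between them.
\end{ass}

The last two assumptions concern \eqref{plant}.

\begin{ass}\label{ass4}
The variables $\sigma$, $w$ and $v(t)$ lie in known compact sets. The eigenvalues of $S(\sigma)$ are distinct and lie on the imaginary axis, and $F(w)$ is Hurwitz. There is a smooth $\mathbf z(v,\sigma,w)$ with
\[
\frac{\partial\mathbf z}{\partial v}S(\sigma)v=F(w)\mathbf z+G(q,v,w)q+D_1(v,w).
\]
\end{ass}

\begin{ass}\label{ass5}
The steady-state input
\[
\mathbf a=\frac{\partial q}{\partial v}S(\sigma)v-H(w)\mathbf z-K(q,v,w)q-D_2(v,w)
\]
is a polynomial in $v$ whose degree is at most a known integer $n_a$.
\end{ass}

\subsection{Nonlinear Internal Model Design}
We use the internal model of \citet{BI04}. The map $\pi\mapsto(\partial\pi/\partial v)S(\sigma)v$ is linear on the polynomials of degree at most $n_a$. Let $P_\sigma$ be its characteristic polynomial and put $s=2\deg P_\sigma$. Let $\mathcal U$ be the set of $\R^m$-valued signals that are annihilated by $P_\sigma(d/dt)$ for some admissible $\sigma$. By the Cayley--Hamilton theorem, $B^{-1}\mathbf a\in\mathcal U$ for every constant $B$. For $u^*\in\mathcal U$, write $\xi=\col(u^*,\dot u^*,\dots,u^{*(s-1)})$. A subscript $1$ denotes the first $m$ rows.

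\begin{lem}\label{lem1}
Under Assumptions \ref{ass4} and \ref{ass5}, there are a globally Lipschitz map $\Lambda$ and matrices $N$ and $P_\eta\succ0$ such that $\dot\xi=\Lambda(\xi)$ for all $u^*\in\mathcal U$, and
\begin{align}\label{contr}
(\eta-\eta')\tp P_\eta\big[\Lambda(\eta)-\Lambda(\eta')-N(\eta_1-\eta_1')\big]\le-\|\eta-\eta'\|^2\quad\text{for all }\eta,\eta'.
\end{align}
\end{lem}
\begin{proof}
The difference of two members of $\mathcal U$ is annihilated by some product $P_\sigma P_{\sigma'}$. These products are monic of degree $s$ and have uniformly bounded coefficients. Since $\mathcal U$ is shift invariant, $u^{*(s)}$ is therefore a Lipschitz function of $\xi$. Extend it componentwise to a globally Lipschitz function $\varphi$. Let $\Lambda$ be the chain of $s$ integrators closed by $\varphi$. For such a chain, \eqref{contr} is the high-gain observer inequality of \citet{GHO92}.
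\end{proof}

\subsection{Dithered Matrix Inversion}
Let $\Xi(\tau)$ be the $m\times m$ matrix with entries $\Xi_{ij}(\tau)=\sqrt2\cos\big((m(i-1)+j)\tau\big)$. For $\alpha,\delta,\mu>0$ and $m\times m$ matrices $\Theta$ and $B$, define
\begin{align}
U(\tau,\Theta)&=(\Theta\tp\Theta+\delta I)^{-1}\big(\Theta\tp+\alpha\delta\,\Xi(\tau)\big),\label{U}\\
\Psi(\tau,\Theta,B)&=(\Theta U-I)\tp(\Theta U-I)-\mu\,U\tp(B-\Theta)\tp(B-\Theta)U .\label{Psi}
\end{align}
Thus $U$ is a regularized inverse of $\Theta$ plus a dither in the directions where $\Theta$ is small. Let $\bar\Psi(\Theta,B)$ be the mean of $\Psi$ over $\tau\in[0,2\pi]$.

\begin{lem}\label{lem2}
Let $\alpha^2=2/(\mu b^2)$. Then $\bar\Psi(\Theta,B)\preceq\frac14(1+\mu)\alpha^2m\delta\,I$ for all $\Theta$ and all $B\in\BB$.
\end{lem}
\begin{proof}
Put $\Pi=\delta(\Theta\tp\Theta+\delta I)^{-1}$ and $U_0=\delta^{-1}\Pi\Theta\tp$, so that $U=U_0+\alpha\Pi\Xi$. The matrix $\Theta U_0-I=-\delta(\Theta\Theta\tp+\delta I)^{-1}$ has the same singular values as $\Pi$. The singular values of $\Theta\Pi$ have the form $t\delta/(t^2+\delta)\le\sqrt\delta/2$, so $\|\Theta\Pi\|^2\le m\delta/4$.

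The entries of $\Xi$ have zero mean and are orthonormal. Hence, for a unit vector $k$ and any constant matrix $X$, the mean of $\|X\Xi k\|^2$ is $\|X\|^2$. It follows that
\begin{align*}
\text{mean}\,\|(\Theta U-I)k\|^2&\le\|\Pi\|^2+\alpha^2m\delta/4,\\
\text{mean}\,\|(B-\Theta)Uk\|^2&\ge\alpha^2\|(B-\Theta)\Pi\|^2\ge\alpha^2\big(\tfrac12b^2\|\Pi\|^2-m\delta/4\big).
\end{align*}
Subtract $\mu$ times the second line from the first. The terms in $\|\Pi\|^2$ cancel.
\end{proof}

We also use the locally Lipschitz projection of \citet{PP92}:
\[
\text{Proj}(\Theta,Y)=Y-\frac{\max\{0,\|\Theta\|^2-\bar b^2\}}{3\bar b^2}\,\frac{\max\{0,\langle\Theta,Y\rangle\}}{\|\Theta\|^2}\,\Theta ,
\]
where the last term is zero for $\|\Theta\|\le\bar b$. The equation $\dot\Theta=\text{Proj}(\Theta,Y)$ leaves the ball $\|\Theta\|\le2\bar b$ invariant. On this ball, for all $B\in\BB$,
\begin{align}\label{proj}
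\|\text{Proj}(\Theta,Y)\|\le\|Y\|,\qquad\langle\Theta-B,\text{Proj}(\Theta,Y)\rangle\le\langle\Theta-B,Y\rangle .
\end{align}

\section{Main Results}\label{sec3}

\subsection{Dithered Adaptive Control Design}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold with $\gamma>\gamma_M$. We first reduce to $D=I$. Let $D_\varsigma=(DD\tp+\varsigma I)^{1/2}$ with $\varsigma>0$. Then $Dd=D_\varsigma d'$ with $\|d'\|\le\|d\|$, and $E\tp D_\varsigma^{-2}E\to M\tp M$ as $\varsigma\to0$. Also, $\|\nabla V(x)\|$ is at most a multiple of $\|x\|$ on $\XX$. Hence, for small $\varsigma$, both $\gamma>\gamma_M$ and \eqref{hji} persist with $D_\varsigma$ in place of $D$ and a smaller $q_0$. We take $D_\varsigma^{-1}x$ as the new state. In these coordinates $D=I$ and $\gamma^2E\tp E\succ I$.

The controller is
\begin{subequations}\label{ctrl}
\begin{align}
u&=U(\omega t,\Theta)\,k(\hat x),\\
\dot{\hat x}&=L(x-\hat x),\\
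\dot\varrho&=-\varrho+\|\hat x\|^2,\\
\dot\Theta&=\text{Proj}\Big(\Theta,\ \frac{\Gamma}{\chi}\big[\Theta u+\bar\gamma^2E\tp\rho\big]u\tp\Big),
\end{align}
\end{subequations}
where $\chi=\varrho+\|\hat x\|^2$ and $\rho=L(x-\hat x)-f(\hat x)-E\Theta u$. It is always initialized with $\hat x(0)=x(0)$, $\varrho(0)>0$ and $\|\Theta(0)\|\le2\bar b$. Then $\varrho$ stays positive. The controller is locally Lipschitz and periodic in time, and it does not use $\dot x$.

\begin{thm}\label{thm1}
Let Assumptions \ref{ass1}--\ref{ass3} hold with $\gamma>\gamma_M$, and let $\varepsilon\in(0,\frac12]$. Let $R$ be such that $V>3R$ on the boundary of $\XX$, with $R=\infty$ if $\XX=\R^n$. There are constants $\bar\gamma,\alpha,\delta,\Gamma,\omega,L$ and $\lambda>0$ with the following property. Suppose that $x(0)\in\XX$ and
\[
V(x(0))+\varrho(0)+\gamma^2\int_0^\infty\|d\|^2dt\le R .
\]
Then the solution of \eqref{sf}, \eqref{ctrl} exists for all $t\ge0$. Moreover, there is a piecewise absolutely continuous function $W(t)$, with no upward jumps, such that
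\begin{gather}
W\ge(1-\varepsilon)\max\{V(x),V(\hat x)\},\qquad W(0)\le(1+\varepsilon)V(x(0))+\varepsilon\varrho(0),\label{Wb}\\
\dot W\le-\lambda\big(W+\|\dot u\|^2\big)-\|p\|^2+\gamma^2\|d\|^2\quad\text{almost everywhere}.\label{Wd}
\end{gather}
\end{thm}

\begin{proof}
Choose $\bar\gamma<\tilde\gamma<\gamma$ and $\mu>0$ such that $\bar\gamma^2E\tp E\succeq(1+\mu)I$ and \eqref{hji} holds with $\bar\gamma$, after reducing $q_0$. Take $\alpha$ from Lemma~\ref{lem2}. Take $\delta$ so small that
\begin{align}\label{avg}
k(x)\tp\bar\Psi(\Theta,B)k(x)\le\tfrac12q_0\|x\|^2\qquad(x\in\XX,\ B\in\BB).
\end{align}
Put $\zeta=\min\{q_0/4,\varepsilon/2\}$. Let $1\le\Gamma\le\omega\le L$. The number
\[
\vartheta=\frac1\Gamma+\frac\Gamma\omega+\frac\omega L
\]
can be made arbitrarily small. Below, $c$ denotes constants that do not depend on $\Gamma,\omega,L$ or on the solution. We work on an interval where $x,\hat x\in\XX$, and we write $k=k(\hat x)$.

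Define
\[
\hat d=\dot{\hat x}-f(\hat x)-EBu,\qquad\Omega=\|\hat x\|^2+\|\hat d\|^2+\varrho .
\]
Since $\|\Theta\|\le2\bar b$, we have $\|u\|\le c\|\hat x\|$. Using $\chi\ge\|\hat x\|^2$ and \eqref{proj}, we obtain
\begin{align}\label{est}
\|\dot{\hat x}\|+\|\rho\|\le c\sqrt\Omega,\quad|\dot\chi|\le c\Omega,\quad\|\hat x\|\,\|\dot\Theta\|\le c\Gamma\sqrt\Omega,\quad\|\dot u\|\le c\omega\sqrt\Omega .
\end{align}

\emph{Step 1: the estimator.} Let $\tilde a=(B-\Theta)u$. Then $Bu=\Theta u+\tilde a$ and $\hat d=\rho-E\tilde a$. Expanding the squares gives
\begin{align*}
\|Bu\|^2-\bar\gamma^2\|\hat d\|^2
&=\|\Theta u\|^2-\bar\gamma^2\|\rho\|^2+2\tilde a\tp\big[\Theta u+\bar\gamma^2E\tp\rho\big]+\|\tilde a\|^2-\bar\gamma^2\|E\tilde a\|^2 .
\end{align*}
The last two terms sum to at most $-\mu\|\tilde a\|^2$. By \eqref{proj},
\[
\frac{2\chi}\Gamma\langle\Theta-B,\dot\Theta\rangle\le-2\tilde a\tp\big[\Theta u+\bar\gamma^2E\tp\rho\big].
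\]
Since $\dot{\hat x}=f(\hat x)+E\Theta u+\rho$, completing squares in \eqref{hji} gives
\[
\frac d{dt}V(\hat x)+\|h(\hat x)\|^2+\|\Theta u\|^2-\bar\gamma^2\|\rho\|^2\le-q_0\|\hat x\|^2+\|\Theta u-k\|^2 .
\]
By \eqref{Psi}, $\|\Theta u-k\|^2-\mu\|\tilde a\|^2=k\tp\Psi k$. We add the last three displays. The terms containing $\dot\chi$ and $\dot B$ are bounded by \eqref{est} and Assumption~\ref{ass3}. Between jumps of $B$, this yields
\begin{align}\label{s1}
\frac d{dt}\Big[V(\hat x)+\frac\chi\Gamma\|\Theta-B\|^2\Big]+\|h(\hat x)\|^2+\|Bu\|^2-\bar\gamma^2\|\hat d\|^2\le-q_0\|\hat x\|^2+k\tp\Psi k+\frac c\Gamma\Omega .
\end{align}

\emph{Step 2: the dither.} Let $\Upsilon(\tau,\Theta,B)=\int_0^\tau(\bar\Psi-\Psi)\,d\tau'$. This function is smooth and periodic in $\tau$. It is therefore bounded, with its derivatives, for the values of $\Theta$ and $B$ that occur. By \eqref{est} and \eqref{avg},
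\begin{align}\label{s2}
\frac d{dt}\Big[\frac1\omega k\tp\Upsilon(\omega t,\Theta,B)k\Big]\le\frac{q_0}2\|\hat x\|^2-k\tp\Psi k+\frac{c\Gamma}\omega\Omega .
\end{align}

\emph{Step 3: the filter.} Differentiating $\hat d$ and using $\ddot{\hat x}=L(\dot x-\dot{\hat x})$, we find
\[
\frac{d\hat d}{dt}=L(d-\hat d)+L\big(f(x)-f(\hat x)\big)-\frac d{dt}\big[f(\hat x)+EBu\big].
\]
Since $L(x-\hat x)=\dot{\hat x}$, the last two terms have norm at most $c\omega\sqrt\Omega$. Also $2\hat d\tp(d-\hat d)\le\|d\|^2-\|\hat d\|^2$. Hence
\begin{align}\label{s3}
\frac d{dt}\frac{\|\hat d\|^2}L\le\|d\|^2-\|\hat d\|^2+\frac{c\omega}L\Omega,\qquad\|h(x)\|^2\le\|h(\hat x)\|^2+\frac cL\Omega .
\end{align}

\emph{Step 4: the storage function.} Define
\[
W_0=V(\hat x)+\zeta\varrho+\frac{\tilde\gamma^2}L\|\hat d\|^2,\qquad W_1=W_0+\frac\chi\Gamma\|\Theta-B\|^2+\frac1\omega k\tp\Upsilon k .
\]
Let $c_0=\min\{\zeta,\tilde\gamma^2-\bar\gamma^2\}$. Combining \eqref{s1}--\eqref{s3} with the equation for $\varrho$ gives
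\begin{align}\label{s4}
\dot W_1\le-(c_0-c\vartheta)\Omega-\|p\|^2+\tilde\gamma^2\|d\|^2 .
\end{align}
We have $W_0\le c\Omega$ and $|W_1-W_0|\le c\vartheta W_0$. From $\|x-\hat x\|=\|\dot{\hat x}\|/L\le c\sqrt{W_0/L}$ we get $V(x)\le(1+c\sqrt\vartheta)W_0$. At $t=0$ we have $\dot{\hat x}=0$, so $\|\hat d(0)\|\le c\|x(0)\|$. Thus $W_0(0)\le(1+c\vartheta)V(x(0))+\zeta\varrho(0)$.

At a jump of $B$, the signals $\hat x,\dot{\hat x},\varrho,\Theta,u$ are continuous, and $\hat d$ changes by at most $c\|\hat x\|$. So $W_0$ increases by at most $cW_0/\sqrt L$. For small $\vartheta$, it follows that $W_1$ increases by a factor of at most $1+\iota$, where $\iota=c\sqrt\vartheta$.

Let $\theta(t)$ equal $1+\iota$ until the first jump. After each jump, let it restart at $1$ and increase at rate $\iota/T_d$ until it reaches $1+\iota$. Then $W=\theta W_1$ has no upward jumps. For small $\vartheta$, the preceding bounds give \eqref{Wb}, and \eqref{s4} gives
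\[
\dot W\le-\tfrac12c_0\Omega-\|p\|^2+\gamma^2\|d\|^2 .
\]
Now fix $\Gamma,\omega,L$. Since $W+\|\dot u\|^2$ is at most a multiple of $\Omega$, \eqref{Wd} holds for some $\lambda>0$.

Finally, $W(t)\le W(0)+\gamma^2\|d\|_t^2\le\frac32R$. Hence $V(x)\le3R$ and $V(\hat x)\le3R$, and neither $x$ nor $\hat x$ reaches the boundary of $\XX$. The same estimate bounds all states on finite intervals, so the solution exists for all $t\ge0$.
\end{proof}

\begin{rem}
For $d=0$, Theorem~\ref{thm1} gives exponential convergence and
\[
(1-\varepsilon)V(x(t))+\|p\|_t^2\le(1+\varepsilon)V(x(0))+\varepsilon\varrho(0).
\]
The overshoot and energy bounds of the known-direction design are thus recovered to any accuracy, whatever the initial estimate $\Theta(0)$.
\end{rem}

\begin{rem}\label{remdelay}
Let $\XX=\R^n$ and let $B$ be constant. An input delay $T$ acts as the disturbance $d=MB\big(u(t-T)-u(t)\big)$. It satisfies $\|d\|_t^2\le cT^2\|\dot u\|_t^2+\text{const}$. If $\gamma^2cT^2<\lambda$, integrating \eqref{Wd} shows that $\dot u$ and $d$ are square integrable, and then $x\to0$. So each of these controllers has a positive delay margin.
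\end{rem}

\subsection{The Optimal Gain}
Let $f(x)=Ax$ and $h(x)=Cx$, with $(A,E)$ stabilizable and $(C,A)$ detectable. A \emph{controller} is any deterministic causal map from locally absolutely continuous state histories to locally square integrable inputs.

\begin{defi}
A level $\gamma$ is \emph{achievable on $\BB$} if there are a controller and a constant $\beta$ with the following property. For every constant $B\in\BB$ and every $d$, the closed loop with $x(0)=0$ has a solution on $[0,\infty)$, and all its solutions satisfy
\begin{align}\label{ach}
\|p\|_t^2\le\gamma^2\|d\|_t^2+\beta\quad\text{for all }t\ge0 .
\end{align}
The infimum of the achievable levels is denoted by $\gamma^*(\BB)$.
\end{defi}

Let $\gamma_O$ be the $L_2$ gain from $d$ to $Cx$ when $u=0$. Under Assumption~\ref{ass1} the pair $(A,D)$ is stabilizable, so $\gamma_O<\infty$ exactly when $A$ is Hurwitz. For $\dot x=Ax+Ea+Dd$ with $x(0)=0$, let
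\begin{align}\label{gK}
\gamma_K=\sup_{0\ne d\in L_2}\ \inf_{a\in L_2:\ x\in L_2}\frac{\|\col(Cx,a)\|_{L_2}}{\|d\|_{L_2}} .
\end{align}
Clearly $\gamma_K\le\gamma_O$. We use the state-feedback $H_\infty$ theorem \citep[see][Chapter 13]{DGKF89,TSH01}: for every $\gamma>\gamma_K$ there is $P\succ0$ with
\begin{align}\label{ric}
A\tp P+PA+C\tp C-PEE\tp P+\gamma^{-2}PDD\tp P\prec0 ,
\end{align}
and the feedback $a=-E\tp Px$ has gain at most $\gamma$. Thus $\gamma_K$ is the optimal gain for a known direction.

\begin{thm}\label{thm2}
For this linear plant under Assumption \ref{ass1}, let
\[
\gamma_\star=\min\big\{\gamma_O,\max\{\gamma_K,\gamma_M\}\big\}.
\]
\begin{enumerate}
\item[(a)] $\gamma^*(\BB)\le\gamma_\star$ for every compact set $\BB$ of invertible matrices.
\item[(b)] $\gamma^*(\BB)=\gamma_\star$ if $M\tp M$ is a multiple of the identity and the convex hull of $\BB$ contains $0$. In particular, this holds if $m=1$ and $\BB$ contains both signs.
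\item[(c)] For arbitrary $M$, the supremum of $\gamma^*(\BB)$ over finite sets $\BB$ of invertible matrices is $\gamma_\star$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) If $\gamma\ge\gamma_O$, take $u=0$. If $\gamma>\max\{\gamma_K,\gamma_M\}$, then \eqref{ric} gives Assumption~\ref{ass2} with $V=x\tp Px$ and $\XX=\R^n$. Integrating \eqref{Wd} gives \eqref{ach} with $\beta=\varepsilon\varrho(0)$.

For the lower bounds, let $\gamma$ be achievable on $\BB$. For $d\in L_2$, the signals $a=Bu$ and $Cx$ are in $L_2$, so $x\in L_2$ by detectability. Hence the infimum of $\|\col(Cx,a)\|^2_{L_2}$ over the inputs allowed in \eqref{gK} is at most $\gamma^2\|d\|^2_{L_2}+\beta$. This infimum is homogeneous of degree two in $d$, so $\gamma\ge\gamma_K$.

Next, suppose that finitely many $B_i\in\BB$ and weights $\pi_i\ge0$ with sum one satisfy
\begin{align}\label{mix}
\sum_i\pi_iB_i=0,\qquad\sum_i\pi_iB_i\tp(I-\gamma^2M\tp M)B_i\succeq0 .
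\end{align}
We claim that $\gamma\ge\gamma_O$. Fix $d^\circ$, and let $x^\circ$ solve $\dot x^\circ=Ax^\circ+Dd^\circ$ with $x^\circ(0)=0$. Let $u$ be the controller's response to $x^\circ$. For each $i$, the pair $(x^\circ,u)$ is a closed-loop solution for the matrix $B_i$ and the disturbance $d^\circ-MB_iu$. Average \eqref{ach} over $i$. The cross terms vanish by the first condition in \eqref{mix}, so
\[
\|Cx^\circ\|_t^2+\sum_i\pi_i\big(\|B_iu\|_t^2-\gamma^2\|MB_iu\|_t^2\big)\le\gamma^2\|d^\circ\|_t^2+\beta .
\]
The sum is nonnegative by the second condition. Dropping it and scaling $d^\circ$ proves the claim.

(b) Here $M\tp M=\gamma_M^{-2}I$, so \eqref{mix} can be satisfied whenever $\gamma\le\gamma_M$. Every achievable level is therefore at least $\max\{\gamma_K,\min\{\gamma_O,\gamma_M\}\}$. This number equals $\gamma_\star$ because $\gamma_K\le\gamma_O$.

(c) Let $\gamma<\gamma_\star$. We need a finite set on which $\gamma$ is not achievable. If $\gamma<\gamma_K$, any set will do. Otherwise $\gamma<\gamma_M$ and $\gamma<\gamma_O$. Choose a unit vector $s_0$ with $s_0\tp(I-\gamma^2M\tp M)s_0>0$. Take the $2m$ matrices $\pm(s_0e_j\tp+\varsigma I)$ with equal weights, where the $e_j$ are the coordinate vectors. At $\varsigma=0$, the second sum in \eqref{mix} is a positive multiple of $I$. For small $\varsigma>0$, the matrices are invertible and \eqref{mix} still holds. By the claim, $\gamma$ is not achievable on this set.
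\end{proof}

\begin{cor}\label{cor1}
Under the hypotheses of Theorem \ref{thm2}(b), $\gamma^*(\BB)=\gamma_K$ if $A$ is not Hurwitz. In all cases, $\gamma_K\le\gamma^*(\BB)\le\sqrt2\,\gamma_K$.
\end{cor}
\begin{proof}
We show that
\begin{align}\label{pyth}
\gamma_K^{-2}\le\gamma_O^{-2}+\gamma_M^{-2}.
\end{align}
This is clear if $\gamma_K\ge\gamma_M$. Otherwise let $\gamma_K<\gamma<\gamma_M$, and take $P$ from \eqref{ric}. With $x^\circ$ as above, put $a=-E\tp Px^\circ$. Then $x^\circ$ is the response of the known-direction closed loop to $d^\circ-Ma$. Hence
\[
\|Cx^\circ\|_t^2\le\gamma^2\big(\|d^\circ\|_t+\|a\|_t/\gamma_M\big)^2-\|a\|_t^2\le\frac{\|d^\circ\|_t^2}{\gamma^{-2}-\gamma_M^{-2}} .
\]
Letting $\gamma\downarrow\gamma_K$ gives \eqref{pyth}. If $A$ is not Hurwitz, then $\gamma_O=\infty$, so $\gamma_K\ge\gamma_M$ and $\gamma_\star=\gamma_K$. In general, \eqref{pyth} gives $\min\{\gamma_O,\gamma_M\}\le\sqrt2\gamma_K$.
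\end{proof}

\begin{rem}
For one input, the two regimes have a simple interpretation. Above $\gamma_M$, hiding a probing signal costs the disturbance more than the signal costs the controller. Below $\gamma_M$, the disturbance can afford to hide every input, and no controller does better than the open loop.
\end{rem}

\subsection{Output Regulation with the Optimal Actuator Margin}
For \eqref{plant} we use the regulator
\begin{align}\label{reg}
\dot\eta=\Lambda(\eta)+N\bar u,\qquad u=\eta_1+\bar u .
\end{align}
Here $\bar u$ is the output of \eqref{ctrl} with $x=e$, $f=0$, $E=I$ and $k(e)=-\kappa e$. For a constant $B\in\BB$ and a signal $u^*\in\mathcal U$, define the actuator error
\begin{align}\label{d}
d=a-\mathbf a-B(u-u^*).
\end{align}
An ideal actuator gives $d=0$ with $u^*=B^{-1}\mathbf a$.

\begin{thm}\label{thm3}
Under Assumptions \ref{ass4} and \ref{ass5}, let $r\in(0,1)$ and $R>0$. The constants in \eqref{reg} can be chosen so that the following holds for all admissible $v,\sigma,w$. Consider a closed-loop solution for which, for some constant $B\in\BB$ and some $u^*\in\mathcal U$,
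\begin{align}\label{iqc}
\|d\|_t^2\le r^2\|B(u-u^*)\|_t^2+R
\end{align}
throughout its interval of definition. Suppose that $\|z-\mathbf z\|$, $\|e\|$, $\|\eta-\xi\|$ and $\varrho$ are initially at most $R$. Then $z-\mathbf z$, $e$, $\eta-\xi$ and $u-u^*$ are bounded. On a solution defined for all $t\ge0$ they tend to zero, and they do so exponentially if $d=0$. If $G(y,v,w)y$ and $K(y,v,w)y$ are globally Lipschitz in $y$, uniformly in $(v,w)$, then one regulator works for all $R$.
\end{thm}

\begin{proof}
Let $\bar z=z-\mathbf z$ and $\bar\eta=\eta-\xi-NB^{-1}e$. Then
\begin{align*}
\dot{\bar z}&=F(w)\bar z+\bar G,\qquad\dot e=H(w)\bar z+\bar K+B(u-u^*)+d,\\
\dot{\bar\eta}&=\Lambda(\eta)-\Lambda(\xi)-N(\eta_1-\xi_1)-NB^{-1}\big(H(w)\bar z+\bar K+d\big),
\end{align*}
where $\bar G$ and $\bar K$ are the increments of $Gy$ and $Ky$ from $y=q$. We work on an interval where $\|e\|\le4R$. There $\|\bar G\|+\|\bar K\|\le\ell\|e\|$ for some $\ell$. Let $\epsilon\in(0,1)$ be small. Constants $c$ are independent of $\epsilon$, $\ell$ and $\kappa$. Constants $c'$ may depend on $\epsilon$ and $\ell$, but not on $\kappa$.

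Since $F(w)$ is Hurwitz on a compact set, there is a uniformly positive definite and bounded quadratic form $Z(\bar z)$, depending on $w$, with
\[
\dot Z\le-\|\bar z\|^2+c'\|e\|^2 .
\]
For $Y=\bar\eta\tp P_\eta\bar\eta$, inequality \eqref{contr} and the Lipschitz property of $\Lambda$ give
\[
\dot Y\le-\|\bar\eta\|^2+c\big(\|\bar z\|^2+\|d\|^2\big)+c'\|e\|^2,\qquad\|\dot{\bar\eta}\|\le c\big(\|\bar\eta\|+\|\bar z\|+\|d\|\big)+c'\|e\| .
\]
Put $g=B\bar\eta_1$. Then $B(u-u^*)=B\bar u+g+BN_1B^{-1}e$, and
\[
\dot e=B\bar u+d_1,\qquad d_1=d+g+g_0,\qquad\|g_0\|\le c\|\bar z\|+c'\|e\| .
\]
We apply Theorem~\ref{thm1} to this integrator with $D=E=I$, $\XX=\R^m$, $V=\kappa\|e\|^2$, $h=\frac12\epsilon\kappa e$, $\gamma^2=1+\epsilon^2$ and $\varepsilon=\frac12$. Here $\gamma_M=1$, and \eqref{hji} holds with $q_0=\epsilon^2\kappa^2/4$. We obtain $W\ge\frac12\kappa\|e\|^2$, $W(0)\le\frac32\kappa R^2+R$ and
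\[
\dot W\le-\lambda W-\tfrac14\epsilon^2\kappa^2\|e\|^2-\|B\bar u\|^2+(1+\epsilon^2)\|d_1\|^2 .
\]
Substituting $B\bar u=\dot e-d_1$ in the cross term gives the identity
\[
\|B\bar u+g\|^2=\|B\bar u\|^2-\|d_1\|^2+\|d+g_0\|^2+2g\tp\dot e .
\]
Therefore
\[
\frac d{dt}\big(W-2g\tp e\big)\le-\lambda W-\tfrac14\epsilon^2\kappa^2\|e\|^2-\|B\bar u+g\|^2+\epsilon^2\|d_1\|^2+\|d+g_0\|^2-2\dot g\tp e .
\]
By Young's inequality,
\begin{align*}
\|B\bar u+g\|^2&\ge(1-\epsilon)\|B(u-u^*)\|^2-c'\|e\|^2,\\
\|d+g_0\|^2&\le(1+\epsilon)\|d\|^2+c\epsilon^{-1}\|\bar z\|^2+c'\|e\|^2,\\
\epsilon^2\|d_1\|^2+2|\dot g\tp e|&\le c\epsilon^2\big(\|d\|^2+\|\bar\eta\|^2+\|\bar z\|^2\big)+c'\|e\|^2 .
\end{align*}
Hence $\mathcal W=W-2g\tp e+\epsilon Y+\epsilon^{-2}Z$ satisfies
\begin{align*}
\dot{\mathcal W}\le{}&-\lambda W-(\epsilon-c\epsilon^2)\|\bar\eta\|^2-(\epsilon^{-2}-c\epsilon^{-1})\|\bar z\|^2-\big(\tfrac14\epsilon^2\kappa^2-c'\big)\|e\|^2\\
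&-(1-\epsilon)\|B(u-u^*)\|^2+(1+c\epsilon)\|d\|^2 .
\end{align*}
Fix $\epsilon$ so that $c\epsilon\le\frac12$ and $(1+c\epsilon)r^2<1-\epsilon$. For large $\kappa$, the function $\mathcal W$ lies between $\frac12$ and $\frac32$ times $W+\epsilon Y+\epsilon^{-2}Z$. For some $\lambda_1>0$ we then have
\begin{align}\label{final}
\dot{\mathcal W}\le-\lambda_1\mathcal W-(1-\epsilon)\|B(u-u^*)\|^2+(1+c\epsilon)\|d\|^2 .
\end{align}

Integrating \eqref{final} and using \eqref{iqc} gives
\[
\tfrac14\kappa\|e\|^2\le\mathcal W(t)\le\mathcal W(0)+2R\le\tfrac94\kappa R^2+c_R,
\]
where $c_R$ does not depend on $\kappa$. For large $\kappa$ this implies $\|e\|<4R$. So the estimates hold on the whole interval of definition, and the errors are bounded. This includes $u-u^*$, since $\|\bar u\|^2$ is at most a multiple of $W$.

The same integration shows that $B(u-u^*)$ is square integrable, and so is $d$ by \eqref{iqc}. Then \eqref{final} gives $\mathcal W\to0$, exponentially if $d=0$. In the globally Lipschitz case, $\ell$ does not depend on $R$ and the bound $\|e\|\le4R$ is not needed.
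\end{proof}

\begin{rem}
Let $a=(I+\Delta)Bu$, where $\Delta$ is a stable proper rational transfer matrix of any order with $\|\Delta\|_{H_\infty}<r$. The signal $\mathbf a$ is a finite sum of harmonics. Multiplying each harmonic by the inverse frequency response of $(I+\Delta)B$ gives a signal $u^*\in\mathcal U$. Then $d$ equals $\Delta B(u-u^*)$ plus an exponentially decaying term, so \eqref{iqc} holds with a finite constant. Theorem~\ref{thm3} gives exact regulation whenever this constant and the initial errors are at most $R$. In the globally Lipschitz case there is no such restriction.

Perturbations of norm one cannot be admitted, even if $B$ is known, unless the plant is already regulated without any input. Indeed, $\Delta=-I$ gives $a=0$. The supremum of the attainable margins is therefore one, whether or not the direction is known.
\end{rem}

\section{Examples}\label{sec4}
The examples below are computed in closed form.

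First, consider $\dot x=Ax+Bu+d$ with $x\in\R$, $B=\pm1$ and $p=\col(x,Bu)$. Here $\gamma_M=1$. For $k_0>A$, the known-direction feedback $Bu=-k_0x$ has gain $\sqrt{1+k_0^2}/(k_0-A)$. Together with \eqref{pyth} and Theorem~\ref{thm2}, this gives the following values.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\gamma_O$ & known sign, $\gamma_K$ & unknown sign, $\gamma^*$\\
\hline
$A\ge0$ & $\infty$ & $1$ & $1$\\
$-1\le A<0$ & $1/|A|$ & $(1+A^2)^{-1/2}$ & $1$\\
$A<-1$ & $1/|A|$ & $(1+A^2)^{-1/2}$ & $1/|A|$\\
\hline
\end{tabular}
\end{center}
At $A=-1$ the ratio $\gamma^*/\gamma_K$ equals $\sqrt2$, so the factor in Corollary~\ref{cor1} is sharp.

Second, let $m=2$, $A=\diag(0,-\varpi)$, $E=C=I$ and $D=\diag(1,\varpi)$, with $\varpi>1$. The first channel has optimal known-direction gain one, and the second has open-loop gain one. Hence $\gamma_K=1$, while $\gamma_O=\infty$ and $\gamma_M=\varpi$. By Theorem~\ref{thm2}(c), the worst-case loss is the factor $\varpi$. So the hypothesis on $M$ in Corollary~\ref{cor1} cannot be dropped.

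Third, consider the example of \citet{WGD23} with a constant control coefficient:
\[
\dot z_1=-z_1+y\sin^2(y-v_1),\quad\dot z_2=-z_2+y,\quad\dot y=z_2-w_1y-w_2y^3+a,\quad e=y-v_1 .
\]
The exosystem is $\dot v_1=\sigma v_2$, $\dot v_2=-\sigma v_1$, with $\sigma$ in a compact subset of $(0,\infty)$. Then $\mathbf z_1=0$, $\mathbf z_2=(v_1-\sigma v_2)/(1+\sigma^2)$, and $\mathbf a$ is cubic in $v$. Theorem~\ref{thm3} gives semiglobal exact regulation for $a=(1+\Delta)Bu$. The coefficient $B$ may lie in any compact set that avoids zero, and $\|\Delta\|_{H_\infty}$ may be as large as any prescribed number below one.

\section{Conclusion}\label{sec5}
This paper has determined the optimal $L_2$ gain of single-input linear plants with unknown control direction, under noise-free state feedback and with disturbances that can enter wherever the input does. It has also determined the worst case over control matrices for several inputs. Above the masking level, a dithered adaptive controller recovers strict known-direction designs with Lipschitz data. Combined with an internal model, it solves the semiglobal regulation problem for \eqref{plant} with any multiplicative actuator margin below one.

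The design constants $\Gamma$, $\omega$ and $L$ may need to be large near the optimum, and the delay margin in Remark~\ref{remdelay} may then be small. The lower bound uses the fact that the controller is deterministic. The optimal gain under measurement noise, and hence the optimal gap-metric margin, is not determined here. Neither is $\gamma^*(\BB)$ for a prescribed set $\BB$ outside the hypotheses of Theorem~\ref{thm2}(b).

\end{document}
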